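\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\des}{\operatorname{des}}

\title{\LARGE \bf
A Short Proof of the Eulerian Formula for Closed Walks
in One-Dimensional Random Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the formula of
Preciado and Jadbabaie for the expected number of closed walks of length $k$
in a random geometric graph with $n$ nodes and radius $r$ on a circle of
length one. The printed formula needs corrections, which we specify. For
$k\geq 2$ and $kr\leq 1$, we obtain an exact expression for the walks that
repeat no node. For fixed $k$, if in addition $nr\geq 1$, the corrected
formula counts all closed walks with relative error $O(1/(nr))$. The proof
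reduces the positions of the nodes modulo $r$. Each step of a walk then has
two possible values, and a telescoping sum tells us how many steps must take
the negative one. The same count treats walks without repeated nodes for
every $r\leq 1/2$.
\end{abstract}

\section{Introduction}

The eigenvalues of a network carry information about how an infection spreads
over it \cite{WCWF03,GMT05}, and their moments can be found by counting
closed walks. In \cite[Theorem 1]{PJ10}, Preciado and Jadbabaie expressed the
expected number of closed walks in a one-dimensional random geometric graph
(RGG) through binomial coefficients and Eulerian numbers. They reduced the
problem to the volume of a polytope, and deferred the computation of that
volume to a manuscript in preparation. The volume is that of a central slab
of a cube, and its value is known: it is recorded in \cite{OEIS}, with a
reference to Chakerian and Logothetti \cite{CL91}. The link between slabs and
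Eulerian numbers goes back to Laplace. In \cite{Sta77}, Stanley explained it
with a volume-preserving map built from fractional parts of partial sums.
Variants of this map were given by Schmidt and Simion \cite{SS97} and by Han
and Josuat-Verg\`es \cite{HJV}. Lam and Postnikov \cite{LP07}, and Sanyal and
Stump \cite{SS18}, computed volumes by counting the simplices on which the
integer parts and the order of the fractional parts are constant. Other
approaches, by inclusion--exclusion, transforms and splines, are described in
\cite{MM08,Jan13}.

In this paper, we prove the theorem of \cite{PJ10}, in corrected form, by one
direct count. The shortest derivation that we can assemble from the works
above has four stages. It changes variables to turn the polytope into a slab,
splits the slab among the orthants, moves each piece onto one of Laplace's
slabs, and evaluates these by Stanley's map. Our argument replaces the four
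stages by one observation: among the walks with prescribed fractional parts,
the ones that close up are those with a prescribed number of backward steps.
This gives the binomial coefficient, and the order of the fractional parts
gives the Eulerian number. No slab formula, recurrence or binomial--Eulerian
identity is used. The idea of reading descents from fractional parts is
Stanley's, and our count is close to \cite[Theorem 3.1]{SS18}, where all steps
have the same sign. What we add is its direct use on walks with steps of both
signs. We also bound the walks that repeat a node, which the integral in
\cite{PJ10} omits.

The remaining sections are arranged as follows. In Section II, we fix the
model and explain the corrections. In Section III, we illustrate the count on
triangles and then prove the theorem, for walks of length $k\geq2$ and radius
$r\leq 1/k$. In Section IV, we treat larger radii and comment on the spectral
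radius.

\section{Closed Walks in Random Geometric Graphs}

In this section, we introduce our notation and identify the statement to be
proved.

\subsection{The Model}

Place nodes $v_1,\dots,v_n$ independently and uniformly on the circle
$\mathbb{T}^1=\mathbb{R}/\mathbb{Z}$. Join two distinct nodes when their
distance is at most $r$, where $0<r\leq 1/2$ (at $r=1/2$ the graph is already
complete). For $k\geq 2$, let $W^{(k)}$ count the \emph{closed walks}
$(y_0,y_1,\dots,y_{k-1},y_0)$ with $y_0=v_1$, in which consecutive nodes are
adjacent. Let $C^{(k)}$ count those in which $y_0,\dots,y_{k-1}$ are distinct.
If $A$ is the adjacency matrix, the $k$-th \emph{spectral moment} is
$m_k=\frac1n\operatorname{tr}A^k$. Since $W^{(k)}=(A^k)_{11}$ and the nodes are
exchangeable, $\mathbb{E}[m_k]=\mathbb{E}[W^{(k)}]$.

A \emph{descent} of a sequence is an entry smaller than the one before it,
and $\des(u)$ is the number of descents of $u$. The \emph{Eulerian number}
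$E_{\ell,j}$ counts the permutations of $\{1,\dots,\ell\}$ with $j-1$ descents
(equivalently, by reversal, with $j-1$ ascents). We write
$(a)_\ell=a(a-1)\cdots(a-\ell+1)$ and
\begin{equation}
h_\ell=\frac{2}{\ell!}\sum_{j=1}^{\ell}\binom{\ell}{j-1}E_{\ell,j}.
\label{eq:h}
\end{equation}

\subsection{The Formula and Its Corrections}

The expression printed in \cite[Theorem 1]{PJ10} for $\mathbb{E}[W^{(k)}]$ is
\begin{equation*}
(nr)^{k-1}\frac{1}{2(k-1)!}\sum_{j=1}^{k-2}\binom{k-1}{j-1}E_{k-1,j}.
\end{equation*}
For $k=3$ this equals $(nr)^2/4$, whereas the same paper finds $3(nr)^2$. The
factor $2$ belongs in the numerator, as in \cite[Eq.~(7)]{PJ10}, the sum must
run up to $k-1$, and the Eulerian numbers must be indexed as above. The
intended expression is therefore $h_{k-1}(nr)^{k-1}$.

Two qualifications are also unavoidable. First, walks may repeat nodes.
Sorting the walks of length four according to whether $y_2=y_0$ and whether
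$y_3=y_1$ gives
\begin{equation*}
\mathbb{E}[W^{(4)}]=\mathbb{E}[C^{(4)}]+8(n-1)_2\,r^2+2(n-1)r.
\end{equation*}
So the formula can describe $W^{(k)}$ only to leading order, which is how it
is applied to the moments in \cite[Eq.~(8)]{PJ10}. Second, if $kr>1$, a walk
can wind around the circle, and the formula misses such walks (see Section
IV). For fixed $k$, the condition $kr\leq1$ holds for large $n$ in the
connectivity regime studied in \cite{PJ10}, where $nr$ is of order $\log n$.

\section{Counting Closed Walks on the Circle}

We measure length in units of $r$ and put $x_0=0$. As in \cite{PJ10}, the
positions of a closed walk of length $\ell+1$ are described by the polytope
\begin{equation*}
\begin{split}
H_\ell=\{x\in\mathbb{R}^\ell:\ &|x_i-x_{i-1}|\leq 1
\text{ for }1\leq i\leq \ell,\\
&|x_\ell|\leq 1\}.
\end{split}
\end{equation*}
Let $H_\ell^+$ be its part with $x_\ell\geq 0$. By the symmetry
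$x\mapsto -x$, this part has half of the volume. Cutting it along the integer
grid and stacking the pieces on the unit cube, we get
\begin{equation}
\Vol(H_\ell)=2\int_{(0,1)^\ell}N(u)\,du,
\label{eq:stack}
\end{equation}
where $N(u)$ is the number of points of $H_\ell^+$ in $u+\mathbb{Z}^\ell$.

\subsection{Triangles}

We first illustrate the count for $\ell=2$. If $u_1<u_2$, the only point
counted by $N(u)$ is $(u_1,u_2)$. If $u_1>u_2$, the point $(u_1-1,u_2)$ is
counted as well. Each ordering occupies half of the unit square, so
$\Vol(H_2)=2(\frac12\cdot1+\frac12\cdot2)=3$. In every dimension, $N(u)$ turns
out to depend only on the number of descents of $u$.

\subsection{Walks of Arbitrary Length}

\begin{theorem}
\label{thm:main}
Let $n\geq1$, $k\geq 2$ and $0<r\leq 1/k$. Then
\begin{equation}
\mathbb{E}[C^{(k)}]=h_{k-1}\,(n-1)_{k-1}\,r^{k-1}
\label{eq:exact}
\end{equation}
and
\begin{equation}
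0\leq\mathbb{E}[W^{(k)}-C^{(k)}]\leq(2nr+k)^{k-1}-(2nr)^{k-1}.
\label{eq:error}
\end{equation}
In particular, if also $nr\geq 1$, then
\begin{equation}
\mathbb{E}[W^{(k)}]=h_{k-1}(nr)^{k-1}\Big(1+O\Big(\frac{1}{nr}\Big)\Big),
\label{eq:asymp}
\end{equation}
with an implied constant that depends only on $k$.
\end{theorem}

\begin{proof}
Put $\ell=k-1$.

\emph{Step 1: Unrolling the circle.} Fix one of the $(n-1)_\ell$ sequences of
distinct nodes $y_0=v_1,y_1,\dots,y_\ell$. The displacements
$s_i\in[-\frac12,\frac12)$ from $y_{i-1}$ to $y_i$ are independent and
uniform, so the vector with coordinates $x_i=(s_1+\dots+s_i)/r$ has density
$r^\ell$ on its range. The first $\ell$ edges are present exactly when
$|x_i-x_{i-1}|\leq1$ for $1\leq i\leq\ell$. The closing edge is present
exactly when $|x_\ell-w/r|\leq 1$ for some integer $w$. The first condition
gives $|x_\ell|\leq \ell\leq 1/r-1$, so $w=0$ outside a null set. Hence
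\begin{equation*}
\mathbb{E}[C^{(k)}]=(n-1)_\ell\,r^\ell\Vol(H_\ell).
\end{equation*}

\emph{Step 2: Counting backward steps.} Fix $u\in(0,1)^\ell$ with distinct
coordinates, and put $u_0=0$. Choosing $x\in u+\mathbb{Z}^\ell$ amounts to
choosing each step $x_i-x_{i-1}$ congruent to $u_i-u_{i-1}$ modulo $1$.
Exactly two such values lie in $[-1,1]$: the \emph{forward} step
\begin{equation*}
f_i=u_i-u_{i-1}+\mathbf{1}\{u_i<u_{i-1}\}\in(0,1)
\end{equation*}
and the \emph{backward} step $f_i-1$. If $b$ of the $\ell$ steps are backward,
their sum telescopes to
\begin{equation}
x_\ell=u_\ell+\des(u)-b.
\label{eq:key}
\end{equation}
This lies in $[0,1]$ if and only if $b=\des(u)$. Therefore
\begin{equation*}
N(u)=\binom{\ell}{\des(u)}.
\end{equation*}
Each ordering of the coordinates of $u$ occupies volume $1/\ell!$, and
$E_{\ell,j}$ orderings have $j-1$ descents. So (\ref{eq:stack}) reads
$\Vol(H_\ell)=h_\ell$, which proves (\ref{eq:exact}).

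\emph{Step 3: Repeated nodes.} In a sequence $y_0=v_1,y_1,\dots,y_\ell$, call
$y_i$, for $i\geq1$, \emph{new} if it has not appeared earlier. At most
$\binom{\ell}{a}n^ak^{\ell-a}$ sequences have exactly $a$ new entries. Each
forms a closed walk with probability at most $(2r)^a$, because a new node is
placed independently of the earlier ones and must fall within distance $r$ of
its predecessor. Summing over $a<\ell$ gives (\ref{eq:error}).

Finally, for $nr\geq1$ the bound in (\ref{eq:error}) is $O((nr)^{\ell-1})$,
and $(n-1)_\ell=n^\ell(1+O(1/n))$. This gives (\ref{eq:asymp}).
\end{proof}

In the connectivity regime, (\ref{eq:asymp}) gives $\mathbb{E}[m_k]$ with
relative error $O(1/\log n)$, the accuracy asserted in \cite{PJ10}. There is
also a setting in which the intended expression is exact. If the number of
nodes other than $v_1$ is a Poisson variable $M$ with mean $n$, then
$\mathbb{E}[(M)_{k-1}]=n^{k-1}$. For $kr\leq1$, (\ref{eq:exact}) then gives
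\begin{equation*}
\mathbb{E}[C^{(k)}]=h_{k-1}(nr)^{k-1}.
\end{equation*}
This is the quantity that the integral in \cite{PJ10} represents.

As a check on the corrections, the table below compares (\ref{eq:h}) with the
first six volumes that were computed in \cite{PJ10} by a general-purpose
algorithm.
\begin{equation*}
\begin{tabular}{|c|ccl|}
\hline
$\ell$ & Sum in (\ref{eq:h}) & $h_\ell$ & Value in \cite{PJ10}\\ \hline
1 & 1 & 2 & 2\\
2 & 3 & 3 & 3\\
3 & 16 & 16/3 & 5.333\dots\\
4 & 115 & 115/12 & 9.58333\dots\\
5 & 1056 & 88/5 & 17.6000\dots\\
6 & 11774 & 5887/180 & 32.70555\dots\\ \hline
\end{tabular}
\end{equation*}

\section{Larger Radii and the Spectral Radius}

In this section, we mark the limits of Theorem \ref{thm:main}. Its proof does
not depend on anything below.

\subsection{Walks That Wind Around the Circle}

The count in Step 2 also applies when $kr>1$. Let $U_1,\dots,U_{k-1}$ be
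independent and uniform on $(0,1)$. For real $t$, put
\begin{equation*}
B(t)=\des\big(0,U_1,\dots,U_{k-1},t-\lfloor t\rfloor\big)-\lfloor t\rfloor .
\end{equation*}
We take $\binom{k}{b}=0$ unless $0\leq b\leq k$.

\begin{theorem}
\label{thm:wind}
For $n\geq1$, $k\geq2$ and $0<r\leq1/2$, the bound (\ref{eq:error}) holds, and
\begin{equation*}
\mathbb{E}[C^{(k)}]=(n-1)_{k-1}\,r^{k-1}
\sum_{w\in\mathbb{Z}}\mathbb{E}\binom{k}{B(w/r)}.
\end{equation*}
\end{theorem}

\begin{proof}
Step 3 did not use $kr\leq1$. In Step 1, we now keep every $w$. This replaces
$H_{k-1}$ by the union over $w$ of the sets of $x\in\mathbb{R}^{k-1}$ for
which all $k$ steps of $(0,x_1,\dots,x_{k-1},w/r)$ lie in $[-1,1]$. These
sets overlap in null sets, because $1/r\geq 2$. Fix $t=w/r$, and repeat Step 2
for all $k$ steps, with $u_k=t-\lfloor t\rfloor$. For almost every $u$, each
step is $f_i$ or $f_i-1$, and $b$ backward steps give the total
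$u_k+\des(u_0,\dots,u_k)-b$. This equals $t$ if and only if
$b=\des(u_0,\dots,u_k)-\lfloor t\rfloor$. Integrating over $u$, we find that
the set indexed by $w$ has volume $\mathbb{E}\binom{k}{B(t)}$.
\end{proof}

The set indexed by $w=0$ is $H_{k-1}$. If $kr>1$, the set indexed by $w=1$
contains a neighborhood of the point $x_i=i/(kr)$. Hence, for $n\geq k$, the
formula (\ref{eq:exact}) fails whenever $1/k<r\leq1/2$, and the hypothesis of
Theorem \ref{thm:main} is sharp.

\subsection{A Caution on the Spectral Radius}

In \cite[Section IV]{PJ10}, a numerical fit to the first values of $h_\ell$
is used to argue that $\lambda_{\max}(A)\leq(1.9192+o(1))\,nr$ with high
probability. This bound does not follow from Theorem \ref{thm:main}, and it
is false. Testing $A$ on the all-ones vector shows that $\lambda_{\max}(A)$
is at least the average degree $m_2$. On the circle, the edge indicators are
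pairwise independent with mean $2r$, so $m_2$ has mean $2(n-1)r$ and variance
at most $4r$. By Chebyshev's inequality, $m_2/(nr)\to2$ in probability
whenever $n^2r\to\infty$, which includes the connectivity regime. The design
rule for $r$ based on the constant $1.9192$ should therefore not be used.

\section{Conclusions}

We have proved the closed-walk formula of Preciado and Jadbabaie, in
corrected form, for $k\geq2$ and $kr\leq1$. It is exact for walks without
repeated nodes once $n^{k-1}$ is replaced by $(n-1)_{k-1}$. For fixed $k$ and
$nr\to\infty$, it is the leading term for all closed walks. The evaluation
rests on the single identity (\ref{eq:key}), which accounts for every factor
in (\ref{eq:h}). The Eulerian number counts the orderings of the positions
modulo $r$, the binomial coefficient chooses the backward steps, and the
factor $2$ chooses the direction of the closing step.

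\end{document}
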